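\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Td}{\mathbb{T}^{d}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Conditions for the Existence of the Generalized R\'enyi Divergence on Regular Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized R\'enyi divergence of a deformed exponential $\varphi$ is defined with the help of a normalizing function $u_0$. For a non-atomic measure, the known criterion for one $u_0$ to serve all densities is $\varphi(u+\lambda)=O(\varphi(u))$ as $u\to\infty$. We determine how far it can be relaxed on regular $d$-parameter models, those for which $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$. Every such model admits a $u_0$ for which the divergences of orders in $(0,1)$ exist near the diagonal if and only if, for some $\lambda>0$,
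\[
\varphi(u+\lambda)=O\bigl(\varphi(u)^{d/(d-2)}\bigr)\quad(d\ge3),\qquad
\log\varphi(u+\lambda)=O(\varphi(u))\quad(d=2).
\]
No condition is needed for $d=1$. For positive $\varphi$, existence at all pairs is equivalent to the same bounds for every $\lambda>0$. Sufficiency rests on an endpoint estimate for the classical divergence: for $d\ge3$, every compact part of a regular model has finite R\'enyi radius of order $d/(d-2)$. Necessity is shown by models on which no choice of $u_0$ works.
\end{abstract}

\section{Introduction}

Divergences quantify how well two probability distributions can be told apart, and on a parametric model they also generate its geometry. R\'enyi's family \cite{Renyi,vEH} is obtained by normalizing a geometric mean of two densities. Replacing the exponential function by one of the deformed exponentials of Naudts \cite{Naudts} gives other means and other geometries. The corresponding families of distributions were constructed by Vigelis and Cavalcante \cite{VC}; see also Montrucchio and Pistone \cite{MP} for deformations of linear growth. In this setting de Souza, Vigelis and Cavalcante \cite{SVC} introduced a generalized R\'enyi divergence and studied the geometry that it induces on a statistical model.

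The normalization behind this divergence is not always possible. Vigelis, de Andrade and Cavalcante \cite{VAC} found that every deformed exponential can be used with the counting measure. For a non-atomic measure they obtained a criterion that forces at most exponential growth. Their criterion concerns all densities at once, whereas a geometric or statistical application usually involves one finite-dimensional model. We find the exact criterion for regular models of each dimension. It allows much faster growth, and it is governed by the Sobolev exponent of the parameter space, whatever the non-atomic sample space may be.

The positive part depends on a bound for the classical R\'enyi radius, which equals the R\'enyi capacity \cite{Nak}, in terms of Fisher information. For one parameter, such a bound follows from the envelope estimate of G\'orecki, Lu, Macchiavello and Maccone \cite{GLMM}. For a single density on $\R^d$, the link between Sobolev inequalities, R\'enyi entropy and Fisher information is well known; see \cite{WY}. We need an endpoint bound for arbitrary models that holds at every parameter value, and we have not found one in the literature. We derive it from a Sobolev inequality for arbitrary measures, of the type due to Meyers and Ziemer \cite{MZ} and P\'erez and Rela \cite[Theorem 1.21]{PR} (see also \cite{BMOPR}). The passage from that inequality to a change of density is the minimax argument of Maurey--Nikishin factorization \cite{Maurey,CD}. The proofs are in Section~\ref{sec:main}. We first fix the notation and state the main result.

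Let $(T,\Sigma,\mu)$ be a $\sigma$-finite measure space with $\mu\ne0$, and let $\mathcal P_\mu$ be the set of strictly positive probability densities. A \emph{deformed exponential} is a convex function $\varphi\colon\R\to[0,\infty)$ that tends to $0$ at $-\infty$ and to $\infty$ at $\infty$. It is strictly increasing where it is positive, so $\varphi^{-1}$ is continuous on $(0,\infty)$. For a measurable $u_0\colon T\to(0,\infty)$, an order $\alpha\in(0,1)$ and $p,q\in\mathcal P_\mu$, put
\begin{equation}\label{eq:N}
N(\kappa)=\int_T\varphi\bigl(\alpha\varphi^{-1}(p)+(1-\alpha)\varphi^{-1}(q)+\kappa u_0\bigr)\,d\mu .
\end{equation}
Convexity gives $N(0)\le1$. We say that the divergence \emph{exists} if $N(\kappa)=1$ for some $\kappa\ge0$. This $\kappa$ is then unique, and $\mathcal D^{(\alpha)}_\varphi(p\parallel q)=\kappa/(\alpha(1-\alpha))$. The standard way to secure existence is to require
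\begin{equation}\label{eq:u0}
\int_T\varphi(c+\lambda u_0)\,d\mu<\infty\qquad\text{for all }\lambda>0 .
\end{equation}
For non-atomic $\mu$, by \cite[Proposition 8]{VAC}, some $u_0$ satisfies \eqref{eq:u0} for all $c$ with $\int_T\varphi(c)\,d\mu<\infty$ if and only if
\begin{equation}\label{eq:old}
\limsup_{u\to\infty}\frac{\varphi(u+\lambda)}{\varphi(u)}<\infty\qquad\text{for some }\lambda>0 .
\end{equation}

Fix $1<k<\infty$. A \emph{$k$-regular model of dimension $d$} is a family $\{p_\theta\}\subset\mathcal P_\mu$, indexed by an open set $\Theta\subset\R^d$, such that $\theta\mapsto p_\theta^{1/k}$ is a $C^1$ map into $L^k(\mu)$. This is essentially the $k$-integrability of Ay, Jost, L\^e and Schwachh\"ofer \cite{AJLS}. The main case is $k=2$, which is continuous differentiability in quadratic mean. For $\lambda\ge0$, let $(\mathrm C_\lambda)$ be the condition
\begin{align*}
\limsup_{u\to\infty}\frac{\varphi(u+\lambda)}{\varphi(u)^{d/(d-k)}}&<\infty\qquad\text{if }d>k,\\
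\limsup_{u\to\infty}\frac{\log\varphi(u+\lambda)}{\varphi(u)^{1/(d-1)}}&<\infty\qquad\text{if }d=k.
\end{align*}
If $d<k$, the condition is regarded as always true. It always holds for $\lambda=0$, and it becomes stronger as $\lambda$ grows. Define
\[
\lambda_*=\sup\{\lambda\ge0:(\mathrm C_\lambda)\text{ holds}\}\in[0,\infty].
\]

\begin{thm}\label{thm:main}
Let $\mu$ be non-atomic, $d\ge1$ and $1<k<\infty$. Below, ``model'' means a $k$-regular model of dimension $d$.
\begin{enumerate}
\item[(a)] $\lambda_*>0$ if and only if every model admits a $u_0$ such that $\mathcal D_\varphi^{(\alpha)}(p_\theta\parallel p_\vartheta)$ exists for all $\alpha\in(0,1)$ and all $(\theta,\vartheta)$ in some neighborhood of the diagonal of $\Theta\times\Theta$.
\item[(b)] $\lambda_*=\infty$ if and only if every model admits a $u_0$ that satisfies \eqref{eq:u0} for $c=\varphi^{-1}(p_\theta)$ and all $\theta\in\Theta$. With such a $u_0$, the divergence exists for all pairs in the model and all $\alpha\in(0,1)$.
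\item[(c)] Suppose that $\varphi>0$ everywhere, and fix $\alpha\in(0,1)$. Then $\lambda_*=\infty$ if and only if every model admits a $u_0$ such that $\mathcal D_\varphi^{(\alpha)}(p_\theta\parallel p_\vartheta)$ exists for all $\theta,\vartheta\in\Theta$.
\end{enumerate}
\end{thm}

Criterion \eqref{eq:old} is the formal limit $d\to\infty$ of these conditions. If $\lambda_*=0$, the failure is severe: we construct one model on which, whatever $u_0$ is chosen, a generic pair has no divergence of any order in $(0,1)$.

\section{Existence Conditions on Regular Models}\label{sec:main}

We begin with two examples that show the range of Theorem~\ref{thm:main}. Both concern $k=2$.

\begin{example}
The function in \cite[Example 2]{VAC} equals $e^{(u+1)^2/2}$ for $u\ge0$ and violates \eqref{eq:old}. Since $\log\varphi(u+\lambda)/\log\varphi(u)\to1$, it has $\lambda_*=\infty$ in every dimension. It can therefore be used on every regular finite-dimensional model.

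The function $\varphi(u)=\exp(e^u)-1$ satisfies $1+\varphi(u+\lambda)=(1+\varphi(u))^{e^\lambda}$. Hence $\lambda_*=\infty$ for $d\le2$, and $\lambda_*=\log\frac d{d-2}$ for $d\ge3$. It can always be used near the diagonal, but it can be used at all pairs of all regular models only if $d\le2$.
\end{example}

\begin{example}
Every dimension gives a different class. Let $\Gamma(h)$ be $e^{h^2}$, $e^h$ or $h^{d/(d-2)}$, according as $d=1$, $d=2$ or $d\ge3$. Put $a_1=0$ and $a_{n+1}=a_n+n$. Let $\varphi(u)=e^u$ for $u\le0$, and continue $\varphi$ affinely on $[a_n,a_{n+1}]$ with slope $\Gamma(\varphi(a_n))$. The slopes increase, so $\varphi$ is a positive deformed exponential.

Let $u\in[a_n,a_{n+1}]$ and $0<\lambda\le n/2$. Either $u+\lambda\le a_{n+1}$, or $u\ge a_n+n/2$ and thus $\varphi(a_{n+1})\le2\varphi(u)$. In both cases
\[
\varphi(u+\lambda)\le\varphi(u)+\lambda\Gamma(2\varphi(u)).
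\]
On the other hand, $\varphi(a_n+\lambda)\ge\lambda\Gamma(\varphi(a_n))$. So $\lambda_*=\infty$ in dimension $d$, while $\lambda_*=0$ in dimension $d+1$.
\end{example}

Throughout the proofs we write $c_\theta=\varphi^{-1}(p_\theta)$ and
\[
P_\lambda(h)=\varphi(\varphi^{-1}(h)+\lambda),\qquad h>0,\ \lambda\ge0.
\]
This function is continuous and increasing in $h$, and convex and increasing in $\lambda$. We put $d'=d/(d-1)$ when $d\ge2$, and $r=d/(d-k)$ when $d>k$. Condition $(\mathrm C_\lambda)$ says that, for some constant $A$ and all $h>0$,
\begin{equation}\label{eq:growth}
P_\lambda(h)\le A(1+h^r)\quad(d>k),\qquad
P_\lambda(h)\le A\exp\bigl(Ah^{1/(d-1)}\bigr)\quad(d=k).
\end{equation}
We use the classical inequalities of Sobolev, Trudinger and Morrey \cite[Chapter 7]{GT}. For a non-zero Lipschitz function $g$ supported in a ball $B\subset\R^d$, they state that
\begin{align}
\|g\|_{kr}&\le C\|\nabla g\|_k&&(d>k),\label{eq:sob}\\
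\int_B\exp\bigl((|g|/C\|\nabla g\|_d)^{d'}\bigr)\,dx&\le C|B|&&(d=k),\label{eq:tru}\\
\sup|g|&\le C_B\|\nabla g\|_k&&(d<k).\label{eq:mor}
\end{align}
In \eqref{eq:sob} and \eqref{eq:tru}, the constant $C$ depends only on $d$ and $k$.

\subsection{Change of density}

In this subsection and the next, $\mu$ is any $\sigma$-finite measure. For $x\ge0$, define
\[
\Phi(x)=x^{kr}\quad(d>k),\qquad\Phi(x)=\sum_{j\ge d}\frac{x^{jd'}}{j!}\quad(d=k).
\]
In both cases $s\mapsto s^k\Phi(x/s)$ is a non-negative combination of negative powers of $s$, so it is convex on $(0,\infty)$. In the next proposition and its two lemmas, constants depend only on $d$, $k$ and the closed cube $Q\subset\R^d$.

\begin{prop}\label{prop:density}
Let $F\colon\R^d\to L^k(\mu)$ be $L$-Lipschitz, with $L>0$, and zero outside $Q$. There is a positive function $S$ with $\|S\|_k\le CL$ such that, for every $\theta\in\R^d$,
\begin{equation}\label{eq:density}
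\int_TS^k\,\Phi\Bigl(\frac{|F(\theta)|}{S}\Bigr)d\mu\le CL^k\quad(d\ge k),\qquad|F(\theta)|\le S\ \text{ a.e.}\quad(d<k).
\end{equation}
\end{prop}

The proof needs a Sobolev inequality for an arbitrary measure on the parameter space. We obtain it in two steps, using Hedberg's estimate \cite{Hedberg} and Maz'ya's truncation method \cite{Mazya}.

\begin{lem}\label{lem:weight}
Let $d\ge2$, and let $\nu$ be a probability measure on $Q$. There is a weight $w\ge0$ on $Q$ such that $m=\nu+w\,dx$ satisfies $m(Q)\le C$ and
\begin{equation}\label{eq:weak}
s\,m\{|f|\ge s\}^{1/d'}\le C\int_Q|\nabla f|\,w\,dx
\end{equation}
for all $s>0$ and all Lipschitz functions $f$ on $\R^d$ that vanish outside $Q$.
\end{lem}

\begin{proof}
For a finite measure $m$ on $Q$, let $Mm(x)=\sup_{\rho>0}\rho^{-d}m(B(x,\rho))$. The Hardy--Littlewood inequality $|\{Mm>s\}|\le Cm(Q)/s$ and the fact that $1/d'<1$ give
\[
\int_Q(Mm)^{1/d'}dx\le Cm(Q)^{1/d'}.
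\]
Define $w_0=0$ and $w_{j+1}=(M(\nu+w_j\,dx))^{1/d'}$ on $Q$. By induction, the $w_j$ are integrable and increase with $j$. Moreover,
\[
\int_Q w_j\,dx\le\int_Q w_{j+1}\,dx\le C\Bigl(1+\int_Q w_j\,dx\Bigr)^{1/d'},
\]
so their integrals are bounded by a constant. Let $w$ be the limit, and let $m=\nu+w\,dx$. Then $m(Q)\le C$, and monotone convergence gives $w=(Mm)^{1/d'}$ on $Q$.

Put $E=\{|f|\ge s\}$, and suppose that $m(E)>0$. Let $x\in Q$ satisfy $Mm(x)<\infty$. Splitting $B(x,\rho)$ into dyadic annuli, we get
\[
\int_E|x-y|^{1-d}\,dm(y)\le C\rho\,Mm(x)+\rho^{1-d}m(E).
\]
For $\rho^d=m(E)/Mm(x)$, the right side is at most $Cw(x)m(E)^{1/d}$. Now integrate over $E$, with respect to $m$, the standard bound
\[
|f(y)|\le C\int_Q|\nabla f(x)|\,|x-y|^{1-d}dx,
\]
which holds at every $y$. The result is $s\,m(E)\le Cm(E)^{1/d}\int_Q|\nabla f|w\,dx$.
\end{proof}

\begin{lem}\label{lem:sobolev}
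Let $d\ge k$, and let $\nu$, $w$ and $f$ be as in Lemma~\ref{lem:weight}. There are constants $\varepsilon_0>0$ and $C$ such that
\[
\int_Q|\nabla f|^kw\,dx\le\varepsilon_0\quad\text{implies}\quad\int_Q\Phi(|f|)\,d\nu\le C.
\]
\end{lem}

\begin{proof}
We may assume that $f\ge0$. For $j\ge0$, define
\[
s_j=\inf\{s\ge0:m\{f>s\}\le2^{-j}m(Q)\},\qquad
e_j^k=\int_{\{s_j<f<s_{j+1}\}}|\nabla f|^kw\,dx .
\]
Then $s_0=0$, $\sum_je_j^k\le\varepsilon_0$ and $m\{f>s_j\}\le2^{-j}m(Q)$. If $s_{j+1}>s_j$, then also $m\{f\ge s_{j+1}\}\ge2^{-j-1}$. In that case apply \eqref{eq:weak} to $\min\{(f-s_j)_+,s_{j+1}-s_j\}$, with $s=s_{j+1}-s_j$. H\"older's inequality and $w\,dx\le m$ yield
\[
(s_{j+1}-s_j)\,2^{-(j+1)/d'}\le Ce_j\,2^{-j(1-1/k)}.
\]
Thus, for every $j$,
\begin{equation}\label{eq:levels}
s_{j+1}-s_j\le Ce_j\,2^{j(1/k-1/d)}.
\end{equation}
Splitting according to the levels $s_j$, we also have
\begin{equation}\label{eq:layer}
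\int_Q\Phi(f)\,d\nu\le m(Q)\sum_{j\ge0}2^{-j}\Phi(s_{j+1}).
\end{equation}

If $d>k$, then $1/k-1/d=1/(kr)$, and \eqref{eq:levels} gives
\[
2^{-j/(kr)}s_{j+1}\le C\sum_{i\le j}2^{-(j-i)/(kr)}e_i .
\]
By Young's inequality, the $\ell^{kr}$ norm of the left side is at most $C\|e\|_{\ell^{kr}}\le C\|e\|_{\ell^k}$. This bounds \eqref{eq:layer}.

If $d=k$, then \eqref{eq:levels} and H\"older's inequality give $s_{j+1}\le C\varepsilon_0^{1/d}(j+1)^{1/d'}$. For small $\varepsilon_0$ we get $\Phi(s_{j+1})\le\exp(s_{j+1}^{d'})\le2^{(j+1)/2}$, which again bounds \eqref{eq:layer}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
By homogeneity, take $L=1$. Fix $S_0>0$ with $\|S_0\|_k=1$. Consider the multilinear interpolants
\begin{equation}\label{eq:interp}
F_n(\theta)=\sum_{z\in\mathbb Z^d}F(2^{-n}z)\prod_{i=1}^d(1-|2^n\theta_i-z_i|)_+ .
\end{equation}
Only finitely many of the functions $F(2^{-n}z)$ are non-zero, and we fix representatives of them. For every $t\in T$, the function $\theta\mapsto F_n(\theta)(t)$ is then Lipschitz and vanishes outside a cube $Q'\supset Q$ that depends only on $Q$. Inside a cell of the grid, $\partial_iF_n(\theta)$ is a convex combination of difference quotients of $F$ along edges of that cell in direction $i$. Therefore
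\begin{equation}\label{eq:grad}
\int_T|\nabla_\theta F_n(\theta)|^k\,d\mu\le d^k\qquad\text{for a.e. }\theta.
\end{equation}

If $d<k$, then \eqref{eq:mor} and \eqref{eq:grad} show that $\int_T\max_z|F(2^{-n}z)|^kd\mu\le C$. By monotone convergence, the supremum of $|F(\theta)|$ over all dyadic points has norm at most $C$. Add $S_0$ to it to obtain $S$. The bound extends to every $\theta$ by the continuity of $F$.

Now let $d\ge k$, and let $J_\theta(S)$ denote the integral in \eqref{eq:density}. Let $\nu$ be a finitely supported probability measure on the dyadic points of $Q'$. Choose $n$ so that $F_n=F$ on its support, and take $w$ from Lemma~\ref{lem:weight} for $\nu$ and $Q'$. Put
\[
S_\nu(t)=S_0(t)+\Bigl(\frac1{\varepsilon_0}\int_{Q'}|\nabla_\theta F_n(\theta)(t)|^kw(\theta)\,d\theta\Bigr)^{1/k}.
\]
By \eqref{eq:grad}, $\|S_\nu\|_k\le C_1$. For each $t$, Lemma~\ref{lem:sobolev} applies to $\theta\mapsto F_n(\theta)(t)/S_\nu(t)$. Multiplying its conclusion by $S_\nu(t)^k$ and integrating over $T$ gives
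\[
\int J_\theta(S_\nu)\,d\nu(\theta)\le C_2 .
\]
The constants $C_1$ and $C_2$ do not depend on $\nu$.

The set $\mathcal S=\{S\ge S_0:\|S\|_k\le C_1\}$ is convex and weakly compact in $L^k(\mu)$. Each functional $S\mapsto\int J_\theta(S)\,d\nu(\theta)$ is convex on $\mathcal S$. It is lower semicontinuous in norm by Fatou's lemma, and hence weakly. We apply Ky Fan's lemma \cite[Lemma 9.10]{DJT}: if every member of a convex family of lower semicontinuous convex functions from a compact convex set to $(-\infty,\infty]$ takes a value at most $C_2$, then there is one point at which all members are at most $C_2$. This gives $S\in\mathcal S$ with $J_\theta(S)\le C_2$ for every dyadic $\theta$. Fatou's lemma extends the bound to every $\theta$.
\end{proof}

For a model, this is a statement about the classical R\'enyi radius.

\begin{prop}\label{prop:radius}
Let $K$ be a compact subset of the parameter space of a $k$-regular model of dimension $d$. There are $\pi\in\mathcal P_\mu$ and $C<\infty$ such that, for every $\theta\in K$,
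\begin{align*}
\int_Tp_\theta^{\,r}\,\pi^{1-r}\,d\mu&\le C&&(d>k),\\
\int_T\exp\bigl((p_\theta/C\pi)^{1/(d-1)}\bigr)\pi\,d\mu&\le C&&(d=k),\\
p_\theta&\le C\pi\quad\text{a.e.}&&(d<k).
\end{align*}
In general, neither $r=d/(d-k)$ nor $1/(d-1)$ can be replaced by a larger exponent.
\end{prop}

\begin{proof}
Take $\zeta\in C_c^\infty(\Theta)$ equal to $1$ on $K$, and apply Proposition~\ref{prop:density} to $F(\theta)=\zeta(\theta)p_\theta^{1/k}$. The bounds follow with $\pi=S^k/\|S\|_k^k$. For $d=k$ we use that $\exp(x^{d'})\le C(1+\Phi(x))$.

For sharpness, take $p_\theta(x)=f(x-\theta)^k$ on the torus $\Td=\R^d/\mathbb Z^d$, with $K=[0,1]^d\subset\Theta=\R^d$. Let $f$ be positive, normalized, and smooth away from $0$. Near $0$, let it be a multiple of $|x|^{-\beta}$ with $0<\beta<(d-k)/k$ if $d>k$, or of $\log^\beta(1/|x|)$ with $0<\beta<1/d'$ if $d=k$. Then $f\in W^{1,k}(\Td)$, so the model is $k$-regular. Given a larger exponent, choose $\beta$ close to its upper limit. For any $\pi$ and $C$, the corresponding integrand then has infinite integral over $\theta\in K$ at a.e.\ $x$. By Tonelli's theorem, no bound uniform in $\theta$ can hold.
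\end{proof}

\subsection{Sufficiency}

\begin{prop}\label{prop:suff}
Suppose that $\lambda_*>0$. For every $k$-regular model of dimension $d$, there is a measurable $u_0\colon T\to(0,1]$ such that
\begin{equation}\label{eq:finite}
\int_T\varphi(c_\theta+\lambda u_0)\,d\mu<\infty\qquad\text{for all }\theta\in\Theta\text{ and }0\le\lambda<\lambda_* .
\end{equation}
With this $u_0$, the divergences of all orders in $(0,1)$ exist on a neighborhood of the diagonal. If $\lambda_*=\infty$, they exist on all of $\Theta\times\Theta$.
\end{prop}

We first localize in the sample space.

\begin{lem}\label{lem:local}
Let $K\subset\Theta$ be compact, and suppose that $(\mathrm C_\lambda)$ holds. There is a measurable function $V\colon T\to[0,\infty)$ such that
\[
\sup_{\theta\in K}\int_EP_\lambda(p_\theta)\,d\mu<\infty
\]
whenever $\mu(E)<\infty$ and $V$ is bounded on $E$.
\end{lem}

\begin{proof}
If $d\ne k$, take $V=\pi$ and use Proposition~\ref{prop:radius}, together with \eqref{eq:growth} when $d>k$.

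If $d=k$, the constant $A$ in \eqref{eq:growth} may be too large for that argument. Let $F=\zeta p_\theta^{1/k}$ be as before, and let $F_n$ be given by \eqref{eq:interp}. The derivative of $F$ is uniformly continuous, so the Lipschitz constant of $F-F_n$ tends to $0$. Proposition~\ref{prop:density}, applied to $F-F_n$ on $Q'$, gives positive functions $S_n$ with
\[
\|S_n\|_k\to0,\qquad\sup_\theta\int_TS_n^k\,\Phi(|F(\theta)-F_n(\theta)|/S_n)\,d\mu<\infty .
\]
Also, $|F_n(\theta)|\le V_n:=\max_z|F(2^{-n}z)|$ for all $\theta$.

Choose $\delta>0$ with $A(2\delta)^{d'}\le1$. For a.e.\ $t$ there is a least index $n(t)$ with $S_{n(t)}(t)\le\delta$. On $\{n(t)=n\}$, and for $\theta\in K$,
\[
Ap_\theta^{1/(d-1)}=A|F(\theta)|^{d'}\le A(2V_n)^{d'}+\bigl(|F(\theta)-F_n(\theta)|/S_n\bigr)^{d'}.
\]
Define $V=n+V_n+1/S_n$ on this set. If $V\le b$ on $E$, then \eqref{eq:growth} gives
\[
P_\lambda(p_\theta)\le C_b\Bigl(1+\sum_{n\le b}S_n^k\,\Phi(|F(\theta)-F_n(\theta)|/S_n)\Bigr)\quad\text{a.e. on }E,
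\]
with $C_b$ independent of $\theta\in K$. Integration over $E$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Choose compact sets $K_j\uparrow\Theta$ and numbers $\lambda_j\uparrow\lambda_*$ with $0<\lambda_j<\lambda_*$. Let $V^{(j)}$ be the function of Lemma~\ref{lem:local} for $K_j$ and $\lambda_j$.

Up to a null set, $T$ has a partition into sets $E_n$ of finite measure, on each of which every $V^{(j)}$ is bounded. To see this, take a probability measure equivalent to $\mu$, and numbers $b_{j,n}$ such that $\{V^{(j)}>b_{j,n}\}$ has probability at most $2^{-j-n}$. The sets $\bigcap_j\{V^{(j)}\le b_{j,n}\}$ cover almost all of $T$. It remains to make them disjoint and split them into sets of finite measure.

Define
\[
\varepsilon_n=2^{-n}\Bigl(1+\sup_{\theta\in K_n}\int_{E_n}P_{\lambda_n}(p_\theta)\,d\mu\Bigr)^{-1},\qquad u_0=\sum_n\varepsilon_n\chi_{E_n}.
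\]
Convexity gives $\varphi(c+\lambda\varepsilon)\le\varphi(c)+\varepsilon\varphi(c+\lambda)$ for $0\le\varepsilon\le1$. Hence, for $\theta\in K_j$ and $0\le\lambda\le\lambda_j$,
\[
\int_T\varphi(c_\theta+\lambda u_0)\,d\mu\le1+\sum_n\varepsilon_n\int_{E_n}P_{\lambda_j}(p_\theta)\,d\mu .
\]
Every term is finite, and the $n$th term is at most $2^{-n}$ for $n\ge j$. This proves \eqref{eq:finite}.

By convexity and dominated convergence, the function $N$ of \eqref{eq:N} is finite and continuous on $[0,\lambda_*)$ for every pair $p_\theta,p_\vartheta$. If $\lambda_*=\infty$, then $N(\kappa)\to\infty$, so $N$ takes the value $1$. In general, for every order $\alpha$,
\[
N(\lambda_1)\ge\int_T\varphi(\min\{c_\theta,c_\vartheta\}+\lambda_1u_0)\,d\mu .
\]
The right side is lower semicontinuous in $(\theta,\vartheta)$ by Fatou's lemma, and it exceeds $1$ on the diagonal. It therefore exceeds $1$ on a neighborhood of the diagonal, and there $N(\kappa)=1$ has a solution.
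\end{proof}

\subsection{Necessity}

In this subsection $\mu$ is non-atomic and $\lambda_*<\infty$, so $d\ge k$. Call a model \emph{non-degenerate} if $\theta\mapsto p_\theta^{1/k}$ is injective and has injective derivative. For $k=2$, this means that it is identifiable and has positive definite Fisher information. A set is \emph{residual} if it contains a dense $G_\delta$ set.

\begin{prop}\label{prop:nec}
There is a non-degenerate $k$-regular model on $\Theta=(0,1)^d$ with the following properties for every measurable $u_0\colon T\to(0,\infty)$.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:u0} fails for $c=c_\theta$ at some $\theta$.
\item[(ii)] If $\lambda_*=0$, there is a residual set of pairs $(\theta,\vartheta)$ at which the divergence exists for no $\alpha\in(0,1)$.
\end{enumerate}
If $\varphi>0$ everywhere and $\alpha\in(0,1)$ is given, there is also a non-degenerate $k$-regular model on $(0,1)^d$ with the following property.
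\begin{enumerate}
\item[(iii)] For every $u_0$, the divergence of order $\alpha$ fails to exist at some pair.
\end{enumerate}
\end{prop}

As in \cite[Proposition 3]{VAC}, the aim is to make $N$ jump from a value below $1$ to $\infty$. The densities there are chosen after $u_0$. Here they must all lie in one regular model that is fixed in advance.

For $g\ge0$ on $\R^d$ or $\Td$, write
\[
G_\lambda(g)=\int_{\{g>0\}}P_\lambda(g^k)\,dx .
\]
Call a sequence of non-negative Lipschitz functions $g_n$ on $\R^d$ \emph{small} if $\|\nabla g_n\|_k\to0$ and their supports lie in balls centered at $0$ whose radii tend to $0$.

\begin{lem}\label{lem:bumps}
There is a small sequence such that $G_{\lambda_*}(g_n)\to0$ and $G_\lambda(g_n)\to\infty$ for every $\lambda>\lambda_*$.
\end{lem}

\begin{proof}
If $(\mathrm C_\lambda)$ holds, then $G_\lambda(g_n)\to0$ for every small sequence. This follows from \eqref{eq:growth}, together with \eqref{eq:sob} or \eqref{eq:tru}.

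If $(\mathrm C_\lambda)$ fails, then $G_\lambda(g_n)\to\infty$ for some small sequence, as we now check. For $d>k$, choose $h_n\to\infty$ with $M_n=P_\lambda(h_n)/h_n^r\to\infty$. Define $\rho_n$ by $h_n\rho_n^{d-k}=M_n^{-1/(2r)}$, and put
\[
g_n(x)=h_n^{1/k}\min\{1,(2-|x|/\rho_n)_+\}.
\]
Then $\rho_n\to0$ and $\|\nabla g_n\|_k^k=CM_n^{-1/(2r)}\to0$, while
\[
G_\lambda(g_n)\ge C^{-1}\rho_n^dP_\lambda(h_n)=C^{-1}M_n^{1/2}.
\]
For $d=k$, put $\ell_n=\frac1{4d}\log P_\lambda(h_n)$, with $h_n\to\infty$ chosen so that $\ell_n/h_n^{1/(d-1)}\to\infty$. Use Moser's functions \cite{Moser}
\[
g_n(x)=h_n^{1/d}\min\bigl\{1,\bigl(\ell_n^{-1}\log(1/|x|)-1\bigr)_+\bigr\}.
\]
They vanish for $|x|\ge e^{-\ell_n}$, and $\|\nabla g_n\|_d^d=Ch_n\ell_n^{1-d}\to0$. Moreover,
\[
G_\lambda(g_n)\ge C^{-1}e^{-2d\ell_n}P_\lambda(h_n)=C^{-1}P_\lambda(h_n)^{1/2}.
\]

\textit{Case} 1. Condition $(\mathrm C_{\lambda_*})$ holds. By the above, we can choose $g_n$ supported in $B(0,1/n)$, with $\|\nabla g_n\|_k\le1/n$ and $G_{\lambda_*+1/n}(g_n)\ge n$. This sequence has the required properties.

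\textit{Case} 2. Condition $(\mathrm C_{\lambda_*})$ fails, so $\lambda_*>0$. Fix $n\ge2$ with $n^{-2}\le\lambda_*$. Going far enough along a small sequence on which $G_{\lambda_*}\to\infty$, we find $g$ supported in $B(0,1/n)$ with $\|\nabla g\|_k\le1/n$ and
\[
G_{\lambda_*}(g)\ge1,\qquad G_{\lambda_*-n^{-2}}(g)\le\frac1{2n},\qquad P_{\lambda_*}(1)\,|\{g>0\}|<\frac1n .
\]
The function $s\mapsto G_{\lambda_*}(sg)$ is continuous on $(0,1]$, and it is less than $1/n$ for small $s$. Choose $g_n=sg$ with $G_{\lambda_*}(g_n)=1/n$. We still have $G_{\lambda_*-n^{-2}}(g_n)\le1/(2n)$. Convexity in $\lambda$ now gives $G_\lambda(g_n)\ge(\lambda-\lambda_*)n/2$ for $\lambda>\lambda_*$.
\end{proof}

Next we spread these functions so that two translates of the result often have a singularity in common.

\begin{lem}\label{lem:generic}
For every $\varepsilon>0$ there is a non-negative $g\in W^{1,k}(\Td)$ such that $\|g\|_{W^{1,k}}$, $G_{\lambda_*}(g)$ and $|\{g>0\}|$ are at most $\varepsilon$, and the following holds. Let $f\in L^k(\Td)$ be positive with $f\ge g$, let $\lambda>\lambda_*$, and let $\tau$ be a non-zero, finite, absolutely continuous measure on $\Td$. Then
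\[
I(\theta,\vartheta):=\int_{\Td}P_\lambda\bigl(\min\{f(x-\theta),f(x-\vartheta)\}^k\bigr)\,d\tau(x)=\infty
\]
for a residual set of pairs in $\Td\times\Td$.
\end{lem}

\begin{proof}
Take the sequence of Lemma~\ref{lem:bumps}. Poincar\'e's inequality shows that $\|g_n\|_{W^{1,k}}\to0$. After passing to a subsequence, we may regard the $g_n$ as functions on $\Td$ and assume that
\[
\sum_n\bigl(\|g_n\|_{W^{1,k}}+G_{\lambda_*}(g_n)+|\{g_n>0\}|\bigr)\le\varepsilon/2 .
\]
Let $(z_n,z_n')$ be a dense sequence in $\Td\times\Td$, and put
\[
g(x)=\sup_n\max\{g_n(x-z_n),\,g_n(x-z_n')\}.
\]
Each of the three quantities in the statement is subadditive under maxima of non-negative functions. The three bounds for $g$ follow by monotone convergence and weak compactness in $W^{1,k}$.

Translation is continuous in $L^k$, so $I$ is lower semicontinuous by Fatou's lemma. By Baire's theorem, it suffices to prove that $I$ is unbounded on every non-empty open set $W$. Choose $x_0$ in the support of $\tau$. There are $\delta>0$ and infinitely many $n$ such that $(y-z_n,y-z_n')\in W$ for all $y\in B(x_0,2\delta)$. At such a pair $(\theta,\vartheta)$, both $f(x-\theta)$ and $f(x-\vartheta)$ are at least $g_n(x-y)$. Once $g_n$ is supported in $B(0,\delta)$, Tonelli's theorem gives
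\[
\int_{B(x_0,2\delta)}I(y-z_n,y-z_n')\,dy\ge\tau(B(x_0,\delta))\,G_\lambda(g_n).
\]
The right side tends to infinity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Partition $T$ into sets $T_1,T_2,\dots$ with $0<\mu(T_j)\le1$. As $\mu$ is non-atomic, there are measurable maps $X_j\colon T_j\to\Td$ that send $\mu|_{T_j}$ to $\mu(T_j)\,dx$. Suppose that positive functions $f_j\in W^{1,k}(\Td)$ satisfy
\[
\sum_j\mu(T_j)\|f_j\|_{W^{1,k}}^k<\infty,\qquad\sum_j\mu(T_j)\int_{\Td}f_j^k\,dx=1 .
\]
Define
\begin{equation}\label{eq:model}
p_\theta(t)=f_j(X_j(t)-\theta)^k\qquad\text{for }t\in T_j .
\end{equation}
Continuity of translations and dominated convergence show that this model is $k$-regular. We identify $(0,1)^d$ with a dense open subset of $\Td$. Both constructions use the function
\[
\omega(x)=1+\frac1{2d}\sum_{i=1}^d\cos2\pi x_i .
\]
If $f_2$ equals a positive multiple of $\omega$ on a set of measure greater than $1/2$, the model is non-degenerate. Indeed, $\omega$ is analytic, so two distinct translates of it agree only on a null set, and a derivative of it in a non-zero direction vanishes only on a null set.

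We will use the following consequence of Lemma~\ref{lem:generic}. Suppose that $f_j$ dominates a function supplied by that lemma, that $\lambda>\lambda_*$, and that $E=T_j\cap\{\kappa u_0\ge\lambda\}$ has positive measure. Take $\tau$ to be the image of $\mu|_E$ under $X_j$. Then
\begin{equation}\label{eq:blow}
\int_T\varphi(\min\{c_\theta,c_\vartheta\}+\kappa u_0)\,d\mu=\infty\quad\text{for a residual set of pairs}.
\end{equation}
At these pairs, $N(\kappa)=\infty$ for every order $\alpha$.

\textit{First model.} Since $\lambda_*<\infty$, the function $\varphi$ is not affine on $\{\varphi>0\}$. So there is $h_0>0$ such that $\varphi$ is affine on no neighborhood of $\varphi^{-1}(h_0)$. Put
\[
f_1=\max\{1/4,g\},\qquad f_2=h_0^{1/k}\omega,
\]
where $g$ comes from Lemma~\ref{lem:generic} with $\varepsilon=1/4$. The mass on $T_1$ is less than $1/2$. Choose the partition with $\mu(T_2)$ so small that the mass on $T_2$ is also less than $1/2$. For $j\ge3$, let the $f_j$ be positive constants that supply the remaining mass.

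Given $u_0$, choose $\delta>0$ with $\mu(T_1\cap\{u_0\ge\delta\})>0$. Then \eqref{eq:blow} holds for each $\kappa>\lambda_*/\delta$, which proves (i). If $\lambda_*=0$, intersect the residual sets for $\kappa=1/n$. On this intersection, $N(\kappa)=\infty$ for all $\kappa>0$ and all orders.

To obtain (ii), it remains to show that $N(0)<1$ whenever $\theta\ne\vartheta$. Let $Y=\{\omega>1\}$. By symmetry,
\[
\int_Y\cos2\pi x_i\,dx=2\int_Y(\omega-1)\,dx>0\qquad(1\le i\le d).
\]
Thus the Fourier coefficients of $\chi_Y$ at the coordinate vectors are non-zero, and $Y+\theta$ differs from $Y+\vartheta$ on a set of positive measure. Since $\{\omega=1\}$ is null, $h_0$ lies strictly between $p_\theta$ and $p_\vartheta$ on a subset of $T_2$ of positive measure. The convexity inequality is strict there for every $\alpha\in(0,1)$. Hence $N(0)<1$.

\textit{Second model.} Now let $\varphi>0$, and abbreviate $P=P_{\lambda_*}$. Then $\varphi^{-1}(h)\to-\infty$ and $P(h)\to0$ as $h\downarrow0$. Choose a smooth $\psi\ge0$ on $\Td$, supported in $B(0,1/8)$, with $\mu(T_1)\int\psi^k\,dx=1$. Put $H=\max\psi^k$. There is $\eta\in(0,H)$ such that
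\begin{equation}\label{eq:eta}
\varphi\bigl(\gamma\varphi^{-1}(H)+(1-\gamma)\varphi^{-1}(\eta)+\lambda_*\bigr)\le\tfrac12\qquad\text{for }\gamma\in\{\alpha,1-\alpha\}.
\end{equation}
Let $A=\max\{1,P(H)/\eta\}$.

Define $v_j=\max\{b_j\omega,g^{(j)}\}$, where $b_j>0$ and $g^{(j)}$ comes from Lemma~\ref{lem:generic} with $\varepsilon=\varepsilon_j<1/2$. Write $\sigma_\theta=v_j(X_j-\theta)^k$ on $T_j$. For sufficiently small $b_j$ and $\varepsilon_j$, we have $\sum_j\|v_j\|_{W^{1,k}}^k<\infty$ and
\[
\int_TP(\sigma_\theta)\,d\mu\le\sum_j\bigl(P((2b_j)^k)+\varepsilon_j\bigr)\le\frac1{8A}.
\]
In \eqref{eq:model}, take $f_1=\max\{a\psi,v_1\}$ and $f_j=v_j$ for $j\ge2$. The total mass is continuous in $a$. It is at most $1/8$ for $a=0$ and at least $1$ for $a=1$, so we can choose $a\in(0,1]$ to make it $1$.

Let $W$ be the non-empty open set of pairs whose distance in $\Td$ exceeds $1/4$. Fix $(\theta,\vartheta)\in W$, and put $\sigma=\max\{\sigma_\theta,\sigma_\vartheta\}$. The two translates of $\psi$ have disjoint supports. Hence, on $T_1$,
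\[
\min\{p_\theta,p_\vartheta\}\le\sigma,\qquad\max\{p_\theta,p_\vartheta\}\le\max\{H,\sigma\}.
\]
We bound $\varphi(\alpha c_\theta+(1-\alpha)c_\vartheta+\lambda_*)$ on $T_1$ in three ranges. Where $\sigma\le\eta$, it is at most $1/2$ by \eqref{eq:eta}. Where $\eta<\sigma\le H$, it is at most $P(H)\le A\sigma\le AP(\sigma)$. Where $\sigma>H$, it is at most $P(\sigma)$. The last bound also holds everywhere outside $T_1$. Therefore
\begin{equation}\label{eq:gap}
\int_T\varphi(\alpha c_\theta+(1-\alpha)c_\vartheta+\lambda_*)\,d\mu\le\frac{\mu(T_1)}2+\frac{2A}{8A}\le\frac34 .
\end{equation}

Given $u_0$, put $\kappa_*=\lambda_*/\operatorname{ess\,sup}u_0$, with $\kappa_*=0$ if $u_0$ is essentially unbounded. By \eqref{eq:gap}, $N(\kappa)\le3/4$ for $\kappa\le\kappa_*$ at every pair in $W$. If $\kappa>\kappa_*$, there are $j$ and $\lambda>\lambda_*$ with $\mu(T_j\cap\{\kappa u_0\ge\lambda\})>0$, so \eqref{eq:blow} holds. Intersect the residual sets for $\kappa=\kappa_*+1/n$. At a pair in $W\cap(\Theta\times\Theta)$ that belongs to this intersection, $N$ jumps from at most $3/4$ to $\infty$. This proves (iii).
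\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:suff} and its proof give the sufficiency of the conditions on $\lambda_*$, as well as the last assertion of (b). Necessity in (a) follows from Proposition~\ref{prop:nec}(ii), because a residual set meets every neighborhood of the diagonal. Necessity in (b) and (c) follows from parts (i) and (iii) of the same proposition.
\end{proof}

Positivity of $\varphi$ cannot be dropped from (c). Suppose that $\mu(T)=\infty$, that $\lambda_*>0$, and that $a_\varphi=\inf\{u:\varphi(u)>0\}$ is finite. In the proof of Proposition~\ref{prop:suff}, we may change finitely many $\varepsilon_n$ to $1$ without affecting \eqref{eq:finite}. Do so on sets $E_n$ of total measure greater than $1/\varphi(a_\varphi+\lambda_1)$. Then $N(\lambda_1)>1$ for every pair, so the divergence exists everywhere. This applies to $\varphi(u)=(\exp(e^u)-e)_+$, for which $\lambda_*=\log r<\infty$ when $d>k$.

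\section{Conclusions}

For a non-atomic measure, we have characterized the deformed exponentials that can be used on all regular models of a given dimension. Under continuous differentiability in quadratic mean, one parameter imposes no restriction, two parameters impose a condition of Trudinger type, and $d\ge3$ parameters impose a condition with exponent $d/(d-2)$. Each condition is needed for some shift to obtain the divergence near the diagonal. For positive $\varphi$, it is needed for every shift to obtain the divergence at all pairs. The counterexamples show that none of the conditions can be weakened, even for identifiable models with positive definite Fisher information.

The function $u_0$ depends on the model, and a particular model may tolerate faster growth than the worst one of its dimension. We have not studied the differentiability of the resulting divergence, which is needed to construct a metric and connections from it.

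\end{document}
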